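# Speed limits for simulated annealing without a Foster–Lyapunov condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast random walk Metropolis annealing on $\mathbb R^k$ can be cooled if it is to maximize every positive continuous probability density whose supremum is not approached at infinity. For a fixed Student proposal decaying like $|w|^{-p}$ with $p\le3$, we give the exact answer among monotone schedules. There is no speed limit if $p\le2$. Otherwise there is an integral test, with borderline inverse temperature $(\log n)^{p/(p-2)}$ for $2<p<3$ and $(\log n)^2$ for $p=3$. For $p>3$, and for Gaussian proposals, each logarithmic schedule fails on some smooth target, whatever its constant.

*Keywords:* Simulated annealing; cooling schedule; heavy-tailed proposal; entropy production; nonhomogeneous Markov chain

*AMS Subject Classification:* Primary 60J05; Secondary 65C40

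## 1. Introduction

On a compact set, simulated annealing with a proposal density bounded away from zero converges however quickly the temperature falls to zero [3]. Such a proposal removes the barriers which make logarithmic cooling necessary in Hajek's theorem [8]. On $\mathbb R^k$ the chain can also fail by escaping to infinity. Andrieu, Breyer and Doucet [1] excluded this with a geometric Foster–Lyapunov drift condition, and proved convergence under logarithmic cooling. They expected that the drift condition could be weakened, and left aside the search for a fastest schedule.

Here we study what remains when the drift condition is removed altogether. For very heavy-tailed proposals, convergence in probability survives, and we determine exactly how far the logarithmic schedule can be accelerated. For lighter proposals, including the Gaussian, even the logarithmic schedule can fail.

Let $\pi$ be a probability density on $\mathbb R^k$, let $U:=-\log(\pi/\|\pi\|_\infty)$, and let $\bar\pi^\gamma$ be the probability density proportional to $e^{-\gamma U}$. A *schedule* is a sequence $1\le\gamma_0\le\gamma_1\le\cdots$ tending to infinity. Given $X_n=x$, the annealing chain proposes $y$ with density $q(y-x)$ and accepts it with probability $\min\{1,e^{-\gamma_n(U(y)-U(x))}\}$. We write $P_n$ for this kernel. Three assumptions will be used.

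**Assumption 1.** (Target.) *The density $\pi$ is positive and continuous, and $\limsup_{|x|\to\infty}\pi(x)<\|\pi\|_\infty$.*

This confines the nearly optimal points to a compact set, but allows $\pi$ to have narrow local peaks arbitrarily far away. We call a schedule *universal* for $q$ if $U(X_n)\to0$ in probability for every such $\pi$ and every starting point.

**Assumption 2.** (Upper tail.) *The density $q(w)$ is a positive nonincreasing function of $|w|$, and $q(w)\le C_0(1+|w|)^{-p}$.*

The isotropic Gaussian satisfies this for every $p$. The exact tests also need a matching lower bound.

**Assumption 3.** (Lower tail.) *We have $q(w)\ge c_0(1+|w|)^{-p}$ for some $c_0>0$, and $\log q$ is Lipschitz.*

The Student density with $\nu$ degrees of freedom satisfies both, with $p=k+\nu$. Assumption 3 forces $p>k$, so the range $p\le3$ concerns dimensions one and two. Put

$$a_n:=\gamma_n^{-(p-2)/p}\quad(2<p<3),\qquad a_n:=(\gamma_n\log(n+2))^{-1/3}\quad(p=3).$$

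Our results are as follows.

- Under Assumptions 2 and 3 with $p\le2$, every schedule is universal.
- Under Assumptions 2 and 3 with $2<p\le3$, a schedule is universal if and only if
$$\sum_{n\ge1}\frac{a_n}{n}=\infty. \tag{1}$$
- Under Assumption 2 with $p>3$, a schedule is not universal if, for some $\kappa\in[0,\infty)$,
$$\frac{\log n}{\gamma_n}=\kappa+O\big((\log\log n)^{-2}\big). \tag{2}$$

Condition (2) covers the logarithmic schedules of [1], and every schedule with $\gamma_n\ge\log n\,(\log\log n)^2$ for large $n$. For $p>3$ we make no claim about schedules outside (2). Our positive results concern convergence in probability, rather than the total variation distance to $\bar\pi^{\gamma_n}$ studied in [1].

The bounds of [1] were refined in [4], still under a drift condition. Cauchy proposals, with a shrinking scale, go back to [12], and Student proposals are analysed on bounded domains in [7]. The closest results without a drift condition concern diffusions, for which Zitt [13] asked about the effect of traps at infinity. Fournier and Tardif [6] proved convergence under slow enough logarithmic cooling when $U\to\infty$, the critical depth is finite and some power of $e^{-U}$ is integrable. Failure for certain nonintegrable potentials is shown in [5]. Our targets are integrable and their maxima are always one proposal away, but $U$ need not tend to infinity. Remark 1 shows that this is the source of the thresholds above. We have not found these thresholds in the literature.

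Section 2 decomposes the displacement of the chain as

$$\text{displacement}\ \le\ \text{long jumps}+(\text{dissipation}\times\text{activity})^{1/2}.$$

The dissipation is bounded in Subsection 2.1, and the other two terms in Subsection 2.2. They are combined into Theorem 1 in Subsection 2.3. Section 3 constructs the counterexamples, in Theorems 2 and 3.

We write $|A|$ for Lebesgue measure, and $c,C$ for positive constants which may change from line to line.

## 2. Convergence under heavy-tailed proposals

In this section Assumptions 1 and 2 hold with $p\le3$. The aim is to show that the chain cannot move away fast enough for $\sum_n(1+|X_n|)^{-p}$ to converge.

Until Subsection 2.3, suppose that $\gamma_0\ge2$ and $X_0\sim\bar\pi^{\gamma_0}$. Let $\mu_n$ be the density of $X_n$. Define the flux, and the dissipation in a set $R$, by

$$J_n(x,y):=\mu_n(x)q(y-x)\min\{1,e^{-\gamma_n(U(y)-U(x))}\},$$

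$$\sigma_n(R):=\int_R\int\Big(\sqrt{J_n(x,y)}-\sqrt{J_n(y,x)}\Big)^2dy\,dx.$$

Write $\Delta\varphi:=\varphi(y)-\varphi(x)$. The short jumps will be treated by the Cauchy–Schwarz argument behind thermodynamic speed limits [9], [11].

**Proposition 1.** *Let $\varphi:\mathbb R^k\to[0,1]$ be measurable and let $\ell\ge0$. Suppose that $x\in R$ whenever $|y-x|\le\ell$ and $\Delta\varphi\ne0$. Then*

$$\mathrm E\varphi(X_n)-\mathrm E\varphi(X_0)\le\sum_{l<n}\iint_{|y-x|>\ell}(\Delta\varphi)^+J_l+\Big(\sum_{l<n}\sigma_l(R)\Big)^{1/2}\Big(\sum_{l<n}\iint_{|y-x|\le\ell}(\Delta\varphi)^2J_l\Big)^{1/2}.$$

*Proof.* The left side equals $\sum_{l<n}\iint\Delta\varphi\,J_l$. The function $g:=\Delta\varphi\,\mathbf 1_{|y-x|\le\ell}$ is antisymmetric. With $J_l^*(x,y):=J_l(y,x)$, this gives

$$\iint gJ_l=\frac12\iint g\big(\sqrt{J_l}-\sqrt{J_l^*}\big)\big(\sqrt{J_l}+\sqrt{J_l^*}\big)\le\sigma_l(R)^{1/2}\Big(\iint g^2J_l\Big)^{1/2}.$$

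Sum over $l$ and apply Cauchy–Schwarz again. ∎

### 2.1. Bounding the dissipation

The next proposition takes the place of a drift condition. Its use of an unnormalized free energy is inspired by [6, Lemma 5].

**Proposition 2.** *We have $\sup_n\mathrm E\,e^{U(X_n)}<\infty$ and $\sum_n\sigma_n(\mathbb R^k)/\gamma_n<\infty$.*

We need two lemmas, which will be used again in Section 3. They hold for any measurable $U:\mathbb R^k\to[0,\infty]$ with $0<\int e^{-U}<\infty$, under Assumption 2 with any $p$. For a fixed level $u$, put

$$\rho_n(x):=e^{-\gamma_n(U(x)-u)}.$$

The corresponding finite measure, also written $\rho_n$, is reversible for $P_n$.

**Lemma 1.** *Let $h_m,\dots,h_N$ take values in $[0,1]$, vanish outside $D$, and satisfy $h_n\le P_nh_{n+1}+b_n$ with $b_n\ge0$. Then*

$$\rho_m(h_m)\le\rho_N(h_N)+(\rho_m-\rho_N)(D\cap\{U>u\})+\sum_{n=m}^{N-1}\rho_n(b_n).$$

*In particular,*

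$$\int\rho_m(dx)\,\mathrm P(U(X_N)>u\mid X_m=x)\le\rho_m(U>u). \tag{3}$$

*Proof.* By invariance, $\rho_n(h_n)\le\rho_n(h_{n+1})+\rho_n(b_n)$. The density $\rho_n$ decreases with $n$ on $\{U>u\}$ and is nondecreasing elsewhere, so

$$\rho_n(h_{n+1})\le\rho_{n+1}(h_{n+1})+(\rho_n-\rho_{n+1})(D\cap\{U>u\}).$$

Now telescope. For (3), take $D=\mathbb R^k$, $h_N=\mathbf 1_{U>u}$ and $h_n=P_nh_{n+1}$. ∎

The Dirichlet form of $P_n$ is

$$\mathcal E_n(h):=\frac12\iint q(y-x)\min\{\rho_n(x),\rho_n(y)\}(h(y)-h(x))^2\,dx\,dy.$$

**Lemma 2.** *There is $\eta>0$, depending only on $q$, such that $\rho_n(h^2)-\rho_n((P_nh)^2)\ge\eta\,\mathcal E_n(h)$ for all $h\in L^2(\rho_n)$.*

*Proof.* Let $\chi$ be the uniform density on the unit ball, and choose $\eta\in(0,1)$ with $q\ge\eta\,\chi*\chi$. Then $P_n=\eta P'+(1-\eta)P''$, where both kernels are reversible and $P'$ is the Metropolis kernel with proposal $\chi*\chi$. As observed by Baxendale [2], $P'$ is a positive operator. Indeed, dropping the rejection term gives

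$$\rho_n(hP'h)\ge\int_0^\infty\big\|\chi*(h\mathbf 1_{\rho_n>t})\big\|_{L^2(dx)}^2\,dt\ge0.$$

The spectrum of $P_n$ therefore lies in $[\eta-1,1]$, where $1-z^2\ge\eta(1-z)$. ∎

*Proof of Proposition 2.* By (3), $U(X_n)$ is stochastically dominated by $U(X_0)$. This proves the first claim, since $\gamma_0\ge2$.

Let $H$ denote relative entropy and put

$$F_n(\mu):=\mu(U)+\frac{H(\mu\mid\pi)}{\gamma_n-1}.$$

Then $0\le F_{n+1}\le F_n$ and $F_0(\mu_0)<\infty$. Moreover, $(\gamma_n-1)F_n(\mu)$ differs from $H(\mu\mid\bar\pi^{\gamma_n})$ by a constant independent of $\mu$. Telescoping gives

$$\sum_n\frac{H(\mu_n\mid\bar\pi^{\gamma_n})-H(\mu_{n+1}\mid\bar\pi^{\gamma_n})}{\gamma_n-1}\le F_0(\mu_0).$$

Fix $n$, choose $u$ so that $\rho_n=\bar\pi^{\gamma_n}$, and let $f:=\mu_n/\rho_n$. The $n$th numerator is the relative entropy of $f(x)\rho_n(dx)P_n(x,dy)$ with respect to $P_nf(y)\rho_n(dx)P_n(x,dy)$. Relative entropy dominates squared Hellinger distance, so this numerator is at least

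$$\iint\Big(\sqrt{f(x)}-\sqrt{P_nf(y)}\Big)^2\rho_n(dy)P_n(y,dx)\ \ge\ \rho_n(f)-\rho_n\big((P_n\sqrt f)^2\big).$$

Here we used reversibility and the fact that the mean minimizes squared error; compare [10]. By Lemma 2, the right side is at least $\eta\,\mathcal E_n(\sqrt f)=\eta\,\sigma_n(\mathbb R^k)/2$. ∎

We now divide the mass and the dissipation among dyadic annuli. For $i\ge1$ set

$$R_i:=\{2^{i-1}\le|x|\le3\cdot2^i\},\qquad m_i:=\pi(R_i),\qquad e_i:=\sum_{n<8^i}\sigma_n(R_i),$$

$$A_i:=\begin{cases}i\,m_i,&p\le2,\\ m_i(2+e_i)^{p-2},&2<p<3,\\ m_i(1+ie_i),&p=3.\end{cases}$$

**Corollary 1.** *If $p\le2$, or if $2<p\le3$ and (1) holds, then $\sum_i1/A_i=\infty$.*

*Proof.* The annuli have bounded overlap. Hence $\sum m_i<\infty$, and $\sum e_i/\gamma_{8^i}<\infty$ by Proposition 2. If $p\le2$, the first of these gives $\liminf A_i=0$.

Otherwise, suppose that $\sum1/A_i<\infty$. Then $A_i/m_i\to\infty$, so for large $i$ we have $A_i\le2m_ie_i^{p-2}$ if $p<3$, and $A_i\le2im_ie_i$ if $p=3$. In both cases

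$$a_{8^i}\le C\,m_i^{1/p}\,A_i^{-1/p}\,(e_i/\gamma_{8^i})^{(p-2)/p}.$$

Hölder's inequality gives $\sum_ia_{8^i}<\infty$. Since $a_n$ is nonincreasing, this contradicts (1). ∎

### 2.2. Bounding the long jumps and the activity

The next estimate shows that $A_i$ controls the speed at which the chain crosses $R_i$.

**Proposition 3.** *Let $L=2^i$, $0<t\le1$ and $n\le tL^p$. Then*

$$\mathrm P(|X_n|\ge2L)\le C\big[\pi(|x|\ge L)+tA_i+(tA_i)^{1/2}\big].$$

The proof uses a cutoff function which is flat wherever $\pi$ is unusually concentrated.

**Lemma 3.** *There is a $(2/L)$-Lipschitz function $\varphi:\mathbb R^k\to[0,1]$, equal to $0$ for $|x|\le L$ and to $1$ for $|x|\ge2L$, such that*

$$\int_{|y-x|\le r}|\Delta\varphi|\,\pi(y)\,dy\le Cm_i\,r^2/L^2\qquad(x\in\mathbb R^k,\ 0<r\le L/2).$$

*Proof.* Let $\nu_i$ be the image of $\pi|_{R_i}$ under $y\mapsto|y|$. By the weak-type Hardy–Littlewood maximal inequality, for a large absolute constant $K$ the set

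$$G:=\{s\in[L,2L]:\ \nu_i([s-r,s+r])\le Km_ir/L\ \text{ for all }r>0\}$$

has measure at least $L/2$. Put $\varphi(x):=|G\cap[0,|x|]|/|G|$. If $|y-x|\le r$, every $s$ between $|x|$ and $|y|$ is within $r$ of both. By Fubini's theorem, the integral in the statement is at most

$$\frac2L\int_{G\cap[|x|-r,|x|+r]}\nu_i([s-r,s+r])\,ds\le4Km_ir^2/L^2.\qquad∎$$

*Proof of Proposition 3.* Apply Proposition 1 with this $\varphi$, with $R=R_i$, and with some $\ell\le L/2$ to be chosen. Since $\gamma_l\ge1$,

$$J_l(x,y)\le C\mu_l(x)e^{U(x)}\,(1+|y-x|)^{-p}\,\pi(y),$$

and $\int\mu_le^U\le C$ by Proposition 2. Thus $\mathrm E\varphi(X_0)$ and the jumps longer than $L/2$ together contribute at most $C\pi(|x|\ge L)$.

For any nonincreasing $g\ge0$ vanishing beyond $L/2$, Lemma 3 and the layer-cake formula give

$$\int g(|y-x|)\,|\Delta\varphi|\,\pi(y)\,dy\le Cm_iL^{-2}\int_0^\infty rg(r)\,dr.$$

The remaining long jumps and the activity (the last sum in Proposition 1) are therefore bounded, respectively, by

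$$I_1:=Ctm_iL^{p-2}\int_0^{L/2}\frac{r\,dr}{(1+\max\{r,\ell\})^p},\qquad I_2:=Ctm_iL^{p-3}\int_0^\ell\frac{r\,dr}{(1+r)^{p-1}}.$$

For $I_2$ we also used $|\Delta\varphi|\le2|y-x|/L$. We choose $\ell$ as follows.

- If $p\le2$, take $\ell=0$. Then $I_1\le Ct\,im_i$ and $I_2=0$.
- If $2<p<3$, take $\ell=L/(2+e_i)$. Then $I_1\le Ctm_i(2+e_i)^{p-2}$ and $I_2\le Ctm_i(2+e_i)^{p-3}$.
- If $p=3$, take $\ell=L/2$. Then $I_1\le Ctm_i$ and $I_2\le Ct\,im_i$.

In each case $I_1\le CtA_i$ and $e_iI_2\le CtA_i$. Since $n\le8^i$, the dissipation factor in Proposition 1 is at most $e_i^{1/2}$, and the result follows. ∎

### 2.3. The convergence result

**Theorem 1.** *Suppose that Assumptions 2 and 3 hold. If $p\le2$, every schedule is universal. If $2<p\le3$, every schedule satisfying (1) is universal.*

*Proof.* We first show that

$$\sum_n(1+|X_n|)^{-p}=\infty\quad\text{almost surely}. \tag{4}$$

Begin with $\gamma_0\ge2$ and $X_0\sim\bar\pi^{\gamma_0}$. By Corollary 1, $\sum\min\{1,1/A_i\}=\infty$. We can therefore choose $t_i\in(0,1]$ with $\sum t_i=\infty$ and $t_iA_i\to0$. Let $Y_i$ be the proportion of integers $n\in[0,t_i2^{ip}]$ for which $|X_n|<2^{i+1}$.

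Proposition 3 gives $\mathrm E(1-Y_i)\to0$. Hence $\sum_{i\le I}t_iY_i/\sum_{i\le I}t_i\to1$ in $L^1$, so $\sum t_iY_i=\infty$ almost surely. This proves (4), because

$$\sum_it_iY_i\le\sum_n\sum_i2^{-ip}\mathbf 1_{|X_n|<2^{i+1}}\le C\sum_n(1+|X_n|)^{-p}.$$

Now let $X_0=x_0$ be arbitrary. Shifting the schedule preserves (1). So, for each $m$ with $\gamma_m\ge2$, (4) holds for the chain started at time $m$ from Lebesgue-almost every point. The law of $X_m$ is absolutely continuous away from $x_0$, so (4) holds almost surely on $\{X_m\ne x_0\}$. If $X_m=x_0$ for all large $m$, it holds trivially.

Take $\varepsilon>0$ so small that $K:=\{U\le\varepsilon\}$ is compact; it has positive volume. The conditional probability of proposing a point of $K$ at time $n$ is at least $c(1+|X_n|)^{-p}$. By (4) and the conditional Borel–Cantelli lemma, such proposals occur infinitely often. After each of them the chain is in $K$, since a rejection requires $U(X_n)<\varepsilon$. Thus $\tau:=\inf\{n\ge m:X_n\in K\}$ is finite almost surely, for every $m$.

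From any $x\in K$, the probability of moving at step $n$ is at least $ce^{-\gamma_n\varepsilon}$. The density of a move to $y$ is at most $Ce^{-\gamma_n(U(y)-\varepsilon)}$. Condition on the past and on the first move after $\tau$ occurring at step $n$. With $u=3\varepsilon$, the law of $X_{n+1}$ is then at most

$$Ce^{-\gamma_n\varepsilon}\rho_n=Ce^{-\gamma_n\varepsilon}\rho_nP_n.$$

By (3), for $N>n$ the conditional probability of $\{U(X_N)>3\varepsilon\}$ is at most $Ce^{-\gamma_n\varepsilon}\rho_n(U>3\varepsilon)\le Ce^{-\gamma_m\varepsilon}$. Until that first move, if there is one, the chain stays in $K$. Therefore

$$\limsup_{N\to\infty}\mathrm P(U(X_N)>3\varepsilon)\le Ce^{-\gamma_m\varepsilon},$$

with $C$ independent of $m$. Let $m\to\infty$. ∎

**Remark 1.** If $\pi$ also vanishes at infinity, every schedule succeeds under Assumption 2, for any $p$. Indeed, (3) then makes the chain started from $\bar\pi^{\gamma_m}$ at time $m$ tight, so that $\liminf|X_n|<\infty$ almost surely. The rest of the proof applies with this in place of (4). Any counterexample must therefore have peaks of nonvanishing height extending to infinity.

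## 3. Examples of failure

Fix $q$ and a schedule. We call $\pi$ a *trapping target* if:

- it is $C^\infty$, satisfies Assumption 1 and has finite entropy;
- it has a unique global maximum, with nonsingular Hessian;
- $\mathrm P(|X_n|\to\infty)>0$ from every starting point.

If a trapping target exists, the schedule is not universal. Such a target meets the regularity and entropy assumptions of [1]. Since $q$ is positive, the minorization of [1], with constants of the form $\varepsilon\alpha^{\gamma_n}$, holds on every compact set. What fails is the drift towards a compact set.

### 3.1. On the passage to smooth targets

Both constructions use a row of thin slabs

$$B_s:=[s-w_s/2,\,s+w_s/2]\times[-\tfrac12,\tfrac12]^{k-1},\qquad s=s_0,s_0+1,\dots,$$

where $s_0\ge2$ is an integer, $w_s>0$ and $\sum w_s\le1/4$. A *slab landscape* is a function $U$ which equals a constant $U_s\ge1$ on each $B_s$, with $\sup U_s<\infty$, and equals $+\infty$ outside $S:=\bigcup B_s$. Its annealing chain rejects all proposals outside $S$.

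**Lemma 4.** *Let Assumption 2 hold, and let $\liminf\gamma_n/\log n>0$. Suppose that the chain of a slab landscape, started at some time from the uniform law on a slab, gives positive probability to*

$$\Omega_0:=\Big\{\sum_n\sup_{|y|\le R}q(X_n-y)<\infty\ \text{ for all }R\Big\}.$$

*Then there is a trapping target, and it can be chosen so that*

$$\pi(|x|>R)\le Ce^{-R^2/2}+C\sum_{s\ge R-k-1}w_s. \tag{5}$$

*Proof.* On $\Omega_0$ we have $|X_n|\to\infty$, and

$$Z_s:=\sum_n\sup\{q(X_n-y):\operatorname{dist}(y,B_s)\le1\}$$

is finite. Choose $z_s\ge1$ with $\mathrm P(\Omega_0,\,Z_s>z_s)\le2^{-s}$. Choose smooth functions $0\le\psi_s\le1$, equal to $1$ on $B_s$ and supported within distance $1/4$ of it, such that $T_s:=\operatorname{supp}\psi_s\setminus B_s$ has volume at most $\min\{w_s,2^{-s}/z_s\}$. Set

$$\pi(x)\propto\Big(1-\sum_s\psi_s(x)\Big)e^{-|x|^2}+\sum_s\psi_s(x)e^{-U_s}.$$

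This density satisfies (5) and the first two requirements for a trapping target. Its maximum is at the origin.

Run the slab chain, using independent uniform variables for the acceptance tests. Let $E_n$ be the event that its $n$th proposal lies outside $S$ and would be accepted under $\pi$. Choose $A$ with $\sum e^{-A\gamma_n}<\infty$, and $R$ with $R^2\ge A+\sup U_s$. The conditional probability of $E_n$ is at most

$$e^{-A\gamma_n}+\int_{|y|\le R}q(X_n-y)\,dy+\sum_s\int_{T_s}q(X_n-y)\,dy.$$

By Borel–Cantelli, $\sum_s|T_s|Z_s<\infty$ almost surely on $\Omega_0$. The displayed bounds are therefore summable on $\Omega_0$, and only finitely many $E_n$ occur there.

Choose $m\ge1$ such that, with positive probability, $\Omega_0$ occurs and no $E_n$ with $n\ge m$ does. The slab chain has an absolutely continuous law at time $m$. Hence the $\pi$-chain escapes with positive probability when started at time $m$ in a certain set of positive volume. As $q$ and $\pi$ are positive, it lies in that set at time $m$ with positive probability, from any starting point. ∎

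### 3.2. A slope for $2<p\le3$

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold with $2<p\le3$, and that $\sum a_n/n<\infty$. Then there is a trapping target.*

#### 3.2.1. The landscape

For $s\ge8$, put

$$M(s):=(\log s)^{-2}+\frac1s\int_0^sa_{\lceil t^{1/3}\rceil}\,dt.$$

Then $M$ is nonincreasing, $sM(s)$ is nondecreasing, and $M(s)\ge a_{\lceil s^{1/3}\rceil}$. Fubini's theorem gives $\sum M(s)/s<\infty$. By monotonicity it follows that $M(s)\log s\to0$. Likewise $a_n\log n\to0$, so that $\gamma_n/\log n\to\infty$.

With $s_0$ large, define

$$w_s:=\frac{M(s)}s,\qquad V_s:=\sum_{t\ge s}w_t,\qquad U_s:=1+V_s.$$

#### 3.2.2. Drift towards infinity

The energy is itself a Lyapunov function for escape. As in [1, Lemma 5], further cooling only improves its drift.

**Lemma 5.** *If $s_0$ is large enough, then $P_nU(x)-U(x)\le-cs^{-p}$ whenever $x\in B_s$ and $n^3\ge s$.*

*Proof.* Write $w=w_s$ and $M=M(s)$, and set

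$$\ell:=sM^{2/(p-2)}\quad(p<3),\qquad\ell:=sM^2\log s\quad(p=3).$$

The bound $M\ge a_{\lceil s^{1/3}\rceil}$ gives $\gamma_nw\ge1/\ell$. Since $(\log s)^{-2}\le M=o(1/\log s)$, we may assume that $\sqrt s\le\ell\le s/2$.

Let $1\le r\le s/2$. The monotonicity properties of $M$ give

$$w_{s\pm r}=w(1+O(r/s)),\qquad|V_{s\pm r}-V_s|=rw(1+O(r/s)),\qquad V_{s-r}-V_s\ge rw.$$

Because $q$ is radial and $\log q$ is Lipschitz, the probabilities of proposing $B_{s+r}$ and $B_{s-r}$ are both $Q_rw(1+O(r/s))$. Here, with $x=(x_1,x')$,

$$Q_r:=\int_{[-1/2,1/2]^{k-1}}q(r,y'-x')\,dy'\asymp r^{-p},$$

which means $Q_r=q(r)$ when $k=1$. Forward moves are always accepted. Backward moves are accepted with probability at most $e^{-r/\ell}$. The two slabs therefore contribute at most

$$Q_r\,rw^2\big[-(1-e^{-r/\ell})+Cr/s\big]$$

to $P_nU-U$. This bound also holds if $s-r<s_0$, when the backward term is absent.

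Longer forward jumps contribute negatively. Longer backward jumps contribute at most $Cs^{-p}V_{s_0}^2$, since $V_{s_0}$ bounds both the available volume and the increase of $U$. Using $1-e^{-r/\ell}\ge r/(2\ell)$ for $r\le\ell$, we obtain

$$P_nU-U\le-\frac{cw^2}{\ell}\sum_{r\le\ell}r^{2-p}+\frac{Cw^2}s\sum_{r\le s/2}r^{2-p}+Cs^{-p}V_{s_0}^2.$$

By the definition of $\ell$, the first term is at most $-cs^{-p}$; for $p=3$ we use $\log\ell\ge\frac12\log s$. The second term is at most $Cs^{-p}M^2\log s=o(s^{-p})$. Taking $s_0$ large absorbs the last two terms. ∎

*Proof of Theorem 2.* Let $S_n$ be the index of the slab containing $X_n$, and start in $B_{s_0}$ at a time $n_0\ge s_0$. Since $\sum r^{1-p}<\infty$, the increments of $S_n$ have bounded conditional first moments. Thus $\mathrm ES_n\le Cn$.

Put $\tau:=\inf\{n\ge n_0:S_n>n^3\}$. Markov's inequality gives $\mathrm P(\tau<\infty)\le C\sum_{n\ge n_0}n^{-2}<1$ for large $n_0$. By Lemma 5 and the boundedness of $U$ on $S$,

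$$\mathrm E\sum_{n_0\le n<\tau}S_n^{-p}<\infty.$$

Hence $\Omega_0$ holds almost surely on $\{\tau=\infty\}$, and Lemma 4 applies. ∎

### 3.3. A ratchet for $p>3$

**Theorem 3.** *Suppose that Assumption 2 holds with $p>3$, in any dimension, and that the schedule satisfies (2). Then there is a trapping target. If $q$ is Gaussian, it can be chosen so that*

$$\pi(|x|>R)\le C\exp\big(-cR^2/(\log R)^3\big)\qquad(R\ge2). \tag{6}$$

The landscape consists of wells joined by ramps. Each ramp begins with a cliff, which is just low enough to be climbed from the preceding well and just too high to be climbed from the next. The exponent $3$ appears because a flat row of $L$ slabs of unit total volume is crossed by short steps in time of order $L^3$. A single jump over it takes time of order at least $L^p$.

#### 3.3.1. The landscape

Regard $q$ as a function of the radius, and put $\omega_r:=q(r-1)/C_0\le r^{-p}$ for integers $r\ge1$. Between slabs whose indices differ by at least $r$, the proposal density is at most $C_0\omega_r$.

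Fix $\lambda\in(1,6/5)$ and $\alpha$ with $\lambda^2<\alpha<p/3$. For $j\ge J$, with $J$ large, define

$$N_j:=\lceil\exp(\lambda^j)\rceil,\qquad v_j:=\exp(-\lambda^j/j^3),\qquad L_j:=\max\{r:\omega_r\ge N_j^{-\alpha}\}.$$

For $1\le r\le L_j$, define $\theta_{j,r}\in[0,1]$ by $\omega_r=N_j^{-\alpha\theta_{j,r}}$. It is nondecreasing in $r$, and

$$r^3\le N_j^{(3\alpha/p)\theta_{j,r}}. \tag{7}$$

Let $\kappa_j^-$ and $\kappa_j^+$ be the infimum and supremum of $(\log n)/\gamma_n$ over $n\ge1/v_j$. By (2), $\kappa_j^\pm=\kappa+O(j^{-2})$. We may therefore set

$$d_j:=(1-j^{-2})\kappa_j^-,\qquad u_j:=1+\sum_{l\ge j}(\kappa_l^+-d_l)<\infty.$$

Place the slabs consecutively, in the order $W_J$, ramp $J$, $W_{J+1}$, ramp $J+1$, and so on, where:

- the *well* $W_j$ is a single slab of volume $v_j$ and energy $u_j$;
- *ramp* $j$ has $L_j$ slabs, the $r$th having volume $v_j^5/r$ and energy $u_j+(1-\theta_{j,r})d_j$.

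Let $D_j$ be the union of ramp $j-1$, the well $W_j$ and ramp $j$. Then $U\ge u_j$ on $D_j$. For large $j$,

$$v_j^\lambda\le v_{j+1}\le2^{-j}v_j,\qquad|D_j\setminus W_j|\le v_j^4,\qquad N_jN_{j-2}^{-\alpha}\le v_j^4. \tag{8}$$

The middle bound holds because ramp $j$ has volume at most $v_j^5(1+\log L_j)\le C\lambda^jv_j^5$, and $5/\lambda>4$.

#### 3.3.2. Passing from one well to the next

**Lemma 6.** *Let $j$ be large, and start the chain at any point of $W_j$ at any time not exceeding $2N_{j-1}$. With probability at least $1-C2^{-j}$, it leaves $D_j$ by time $2N_j$, and its first exit is into $W_{j+1}$.*

*Proof.* Write $v=v_j$, $N=N_j$ and $D=D_j$, and take $u=u_j$ in the definition of $\rho_n$. Then $\rho_n=1$ on $W_j$. On $D$, the density $\rho_n$ is at most $1$ and is nonincreasing in $n$.

*Step 1: reduction to a uniform start.* From a point of $W_j$, the probability of a move within $W_j$ is at least $cv$ at every step. The probability of a move elsewhere is at most

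$$C(v^4+v_{j+1}+N_{j-1}^{-\alpha})\le Cv_{j+1}.$$

Except with probability $Cv_{j+1}/v+e^{-cvN}\le C2^{-j}$, the first move therefore stays in $W_j$ and is completed by time $N$. Given this event and the time of the move, its endpoint has density at most $C/v$. It suffices to prove the lemma for a uniform start in $W_j$ at a time $m\le N$.

*Step 2: exit to the left.* For $x\in D$, let $b_n(x)$ be the probability of moving to the left of $D$ at step $n$, and put $b_n=0$ elsewhere. On $W_j$ and on ramp $j$, we have $b_n\le CN_{j-1}^{-\alpha}$.

Consider the $r$th slab of ramp $j-1$, and write $\theta=\theta_{j-1,r}$. On this slab,

$$b_n\le CN_{j-1}^{-\alpha\theta},\qquad U-u_j=\kappa_{j-1}^+-\theta d_{j-1}\ge(1-\theta)\kappa_{j-1}^+.$$

By (8), $2N\le N_{j-1}^\alpha$. So for $1/v_{j-1}\le n\le2N$ we have, pointwise on this slab,

$$\rho_nb_n\le Cn^{-(1-\theta)}n^{-\theta}=C/n.$$

There are at most $1/v$ earlier times, and for these we use $\rho_nb_n\le1$. Consequently,

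$$\sum_{n<2N}\rho_n(b_n)\le v^3+Cv^4\log N+CNN_{j-1}^{-\alpha}\le Cv^3.$$

Apply Lemma 1 to the probability that the first exit from $D$ is to the left and occurs by time $2N$, extended by zero outside $D$. Since $\rho_m(D\cap\{U>u_j\})\le v^4$, this event has probability at most $Cv^2$ under the uniform start.

*Step 3: failure to leave in time.* Let

$$h_n(x):=\mathrm P(X_n,\dots,X_{2N}\in D\mid X_n=x),$$

so that $h_n=\mathbf 1_DP_nh_{n+1}$. Lemma 2 gives

$$\eta\,\mathcal E_n(h_{n+1})\le\rho_{n+1}(h_{n+1}^2)-\rho_n(h_n^2)+(\rho_n-\rho_{n+1})(D).$$

The right sides sum, over $N\le n<2N$, to at most $\rho_N(D)\le1$. Fix $n$ in this range with $\mathcal E_n(h_{n+1})\le C/N$.

Let $\bar h_0$ be the average of $h_{n+1}$ over $W_j$, and $\bar h_r$ its average over the $r$th slab of ramp $j$. Its average over $W_{j+1}$ is $\bar h_{L_j+1}=0$. The proposal density between adjacent slabs is bounded below, and $\gamma_nd_j\le(1-j^{-2})\log n$. Jensen's inequality therefore gives

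$$\mathcal E_n(h_{n+1})\ge\sum_{r=0}^{L_j}G_r(\bar h_r-\bar h_{r+1})^2,$$

where

$$G_r:=cv^{10}r^{-2}N^{-(1-j^{-2})(1-\theta_{j,r})}\quad(r\ge1),\qquad G_0:=G_1.$$

For large $j$ we have $3\alpha/p\le1-j^{-2}$. By (7),

$$\sum_{r=0}^{L_j}G_r^{-1}\le Cv^{-10}N^{1-j^{-2}}\sum_{r=1}^{L_j}\frac1r\le C\lambda^jv^{-10}N^{1-j^{-2}}.$$

Since $N^{-1/j^2}\le v^j$, Cauchy–Schwarz yields

$$\bar h_0^2\le\mathcal E_n(h_{n+1})\sum_rG_r^{-1}\le C\lambda^jv^{j-10}\le v^2.$$

Hence $\rho_{n+1}(h_{n+1})\le v^2+v^4$. Lemma 1, applied between times $m$ and $n+1$, gives $\rho_m(h_m)\le v^2+2v^4$. The probability of remaining in $D$ through time $2N$ is thus at most $3v$.

*Step 4: exit beyond the next well.* Let $x\in D$ lie $r$ slabs to the left of $W_{j+1}$, let $y\in W_{j+1}$, and let $z$ lie in a later slab. Then

$$|y-x|^2\le(r+\tfrac14)^2+k-1,\qquad|z-x|\ge r+\tfrac34.$$

If $r\ge k$, these give $q(z-x)\le q(y-x)$. If $r<k$, then $q(y-x)\ge c$. In both cases $q(z-x)\le Cq(y-x)$.

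Proposals from $D$ into $W_{j+1}$ are always accepted, and the later slabs have total volume at most $Cv_{j+2}$. At every step, the probability of exiting beyond $W_{j+1}$ is therefore at most $Cv_{j+2}/v_{j+1}$ times that of exiting into it. Summing over the exit time bounds the former by $C2^{-j}$.

Steps 2, 3 and 4 cover all the ways in which the conclusion can fail. ∎

*Proof of Theorem 3.* Start at time $1$ from the uniform law on a well $W_{j_0}$, with $j_0$ large. By Lemma 6 and the strong Markov property, the following event has positive probability: for every $j>j_0$, the chain reaches $W_j$ by time $2N_{j-1}$ and afterwards stays to the right of $W_{j-1}$.

Work on this event, and fix $R$. For large $j$ and $2N_{j-1}<n\le2N_j$, the whole of ramp $j-2$ lies between $X_n$ and the ball $\{|y|\le R\}$. Thus

$$\sum_{2N_{j-1}<n\le2N_j}\ \sup_{|y|\le R}q(X_n-y)\le CN_jN_{j-2}^{-\alpha},$$

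which is summable in $j$ by (8). Hence $\Omega_0$ holds. Condition (2) implies $\liminf\gamma_n/\log n>0$, so Lemma 4 provides a trapping target.

If $q$ is Gaussian, then $L_j\le C\lambda^{j/2}$, so $W_{j+1}$ is within distance $C\lambda^{j/2}$ of the origin. The slabs from $W_j$ onwards have total volume at most $C\exp(-\lambda^j/j^3)$. Together with (5), this gives (6). ∎

### 3.4. Examples

Consider the schedules $\gamma_n=1+b(\log(n+2))^A$, with $b>0$ and $A\ge1$. All of them satisfy (2).

**Example 1.** The isotropic Cauchy proposal has $p=k+1$. On $\mathbb R$, every schedule is universal, however fast. On $\mathbb R^2$, the schedules above are universal exactly when $A\le2$. In dimension three or more, none of them is universal.

**Example 2.** For the Student proposal on $\mathbb R$ with $\nu$ degrees of freedom, the universal schedules in this family are as follows, whatever the value of $b$.

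| Degrees of freedom | Universal exactly for |
|---|---|
| $0<\nu\le1$ | every $A\ge1$ |
| $1<\nu<2$ | $1\le A\le(\nu+1)/(\nu-1)$ |
| $\nu=2$ | $1\le A\le2$ |
| $\nu>2$ | no $A\ge1$ |

The critical exponent tends to $3$ as $\nu\uparrow2$, but equals $2$ at $\nu=2$.

**Example 3.** Take an isotropic Gaussian proposal in any dimension, with $A=1$ and $b$ arbitrarily small. By (6), annealing fails on a smooth target with a unique nondegenerate maximum and with all exponential moments finite. The pointwise tail conditions used for Metropolis annealing in [1, Proposition 6] therefore cannot be replaced by exponential moment conditions.
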